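# Sparse Reinforcement Learning with Reversed Time Scales: The Exact Convergence Criterion for RDA-LMS

Claude

*Autonomous unpublished manuscript*

## Abstract

RDA-LMS is an online algorithm for $l_1$-regularized projected Bellman residual minimization, designed around slow weights and a fast auxiliary sequence. We show that nonincreasing Robbins–Monro steps $\eta_t$ reverse these roles, so that the two sequences form a weakly damped oscillator. For nondegenerate problems we determine exactly which such steps give almost sure convergence. The threshold lies at $t\eta_t\asymp\log\log t$. We also derive the limit law for polynomial steps, show that averaging loses the $t^{-1/2}$ rate when the steps decay faster than $t^{-3/4}$, and give a linear-cost output rule that agrees with the batch solution up to $o(t^{-1/2})$.

## 1. Introduction

Penalizing the projected Bellman residual (PBR) by the $l_1$-norm turns feature selection for value functions into a convex problem (Geist & Scherrer, 2012). Qin, Li & Janoos (2014) solve this problem online with RDA-LMS. The weights $\beta_t$ follow regularized dual averaging (Xiao, 2010), and the gradient is estimated through a least mean squares (LMS) sequence $\omega_t$, as in GTD2 (Sutton et al., 2009). The averaged gradient moves with step $1/t$, so $\omega_t$ appears to be the fast variable once its step satisfies $t\eta_t\to\infty$.

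However, the algorithm multiplies the thresholded average by $\sqrt t/c$, a factor that the original analysis replaces by a constant. With this factor the weights move with step $1/(c\sqrt t)$, which dominates every nonincreasing square-summable $\eta_t$. What does the algorithm do when its weights outrun the sequence that is supposed to track them?

We answer this question for nonincreasing Robbins–Monro steps.

1. If $t\eta_t\to\infty$, then $\beta_t$ converges in probability to the solution $\beta^*$ at rate $(t\eta_t)^{-1/2}$. No projection or boundedness assumption on the iterates is needed.
2. Convergence is almost sure if
$$\sum_{k\ge1}\exp(-\epsilon\,2^k\eta_{2^k})<\infty\quad\text{for every }\epsilon>0.\tag{$\star$}$$
If $(\star)$ fails, convergence to $\beta^*$ has probability **zero** on every nondegenerate problem. Theorem 4.2 of Qin et al. is therefore true for $\eta_t=t^{-a}$ with $1/2<a<1$, but false under its stated step-size conditions.
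3. For these polynomial steps we find the limit law of $\beta_t$. Its average has a first-order bias for $a<3/4$, and an error of exact order $t^{a-5/4}$ for $a>3/4$. A simple output rule removes both defects.

Section 2 recalls the problem and the algorithm, and Section 3 explains the reversal. Section 4 contains the proofs, followed by related work in Section 4.4. Section 5 works out an example, and Section 6 concludes.

## 2. Background and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $l_1$-norm, and $\Delta u_t=u_{t+1}-u_t$. The shrinkage operator $\mathcal S_\lambda(z)=\operatorname{sgn}(z)(|z|-\lambda)_+$ acts componentwise.

### 2.1. Lagrangian Formulation

A transition consists of feature vectors $\phi_t,\phi'_t\in\mathbb R^K$ and a reward $r_t$. With discount factor $\gamma$, put
$$\hat A_t=\phi_t(\phi_t-\gamma\phi_t')^\top,\qquad \hat b_t=r_t\phi_t,\qquad \hat C_t=\phi_t\phi_t^\top,$$
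and let $A,b,C$ be their means. For $\rho>0$, the target is
$$\beta^*=\arg\min_\beta\ f(\beta)+\rho|\beta|_1,\qquad f(\beta)=\tfrac12(A\beta-b)^\top C^{-1}(A\beta-b).\tag{1}$$
With $\omega^*=C^{-1}(b-A\beta^*)$, optimality reads $A^\top\omega^*=\rho s^*$ for some $s^*\in\partial|\beta^*|_1$. Let $J$ be the support of $\beta^*$.

### 2.2. RDA-LMS

Let $z_t$ be $-t$ times the averaged gradient. Up to a shift of the step index, Algorithm 2 of Qin et al. is
$$\begin{aligned}
z_{t+1}&=z_t+\hat A_{t+1}^\top\omega_t,\\
\omega_{t+1}&=\omega_t+\eta_t(\hat b_{t+1}-\hat A_{t+1}\beta_t-\hat C_{t+1}\omega_t),\\
\beta_t&=\tfrac{\sqrt t}{c}\,\mathcal S_\rho(z_t/t).
\end{aligned}\tag{2}$$
Here $c>0$, and $z_1,\omega_1$ are bounded and independent of later samples. Let $\mathcal F_t$ denote the history up to time $t$.

## 3. The Time Scales of RDA-LMS

### 3.1. Constant Scaling

The original analysis replaces $\sqrt t/c$ by a constant $q$. The equilibrium then solves $\beta=q\mathcal S_\rho(-\nabla f(\beta))$, so it minimizes $f(\beta)+\rho|\beta|_1+|\beta|^2/(2q)$. It equals $\beta^*$ only if $\beta^*=0$. A growing factor is thus essential for solving (1).

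### 3.2. Square-Root Scaling

Define
$$\alpha_t=\frac1{c\sqrt t},\qquad\theta_t=\frac{\eta_t}{\alpha_t},\qquad\Omega_t=\sqrt{\alpha_t\eta_t},\qquad M_k=2^k\eta_{2^k},$$
and let $x_t=\beta_t-\beta^*$, $y_t=\omega_t-\omega^*$ and $w_t=z_t-\rho ts^*$. Then $\beta_t=\alpha_t\mathcal S_{\rho t}(z_t)$ and
$$\Delta w_t=A^\top y_t+\xi_{t+1},\qquad\Delta y_t=\eta_t(-Ax_t-Cy_t+\zeta_{t+1}),\tag{3}$$
with martingale differences
$$\xi_{t+1}=(\hat A_{t+1}-A)^\top\omega_t,\qquad\zeta_{t+1}=\hat b_{t+1}-b-(\hat A_{t+1}-A)\beta_t-(\hat C_{t+1}-C)\omega_t.$$
We write $\xi^*_{t+1},\zeta^*_{t+1}$ for the same expressions at $(\beta^*,\omega^*)$, and set $\Gamma=\operatorname{Cov}(\xi^*_{t,J})$.

If $\eta_t$ is nonincreasing and square-summable, then $\theta_t\to0$, so $\eta_t\ll\Omega_t\ll\alpha_t$. Informally, (3) rotates at frequency $\Omega_t$ and is damped at the smaller rate $\eta_t$. The weights receive noise of variance $\alpha_t^2\Gamma$ per step, and their variance settles at order $\alpha_t^2/\eta_t\asymp1/(t\eta_t)$. This noise is caused by the penalty: without it, $\omega^*$ and $\Gamma$ would vanish.

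### 3.3. Output Rules

Besides the last iterate, we study the average $\bar\beta_t=t^{-1}\sum_{s\le t}\beta_s$ and the following correction of it. Starting from $\tilde\beta_1=0$, let
$$\tilde\beta_{t+1}=(1-\eta_t)\tilde\beta_t+\eta_t\bar\beta_t,\qquad
\beta^\circ_t=\mathbf 1\{\beta_t\ne0\}\odot\Big(\tilde\beta_t-\frac1{\sqrt t\log t}\sum_{s\le t}\frac{\tilde\beta_s-\tilde\beta_t}{\sqrt s}\Big),\tag{4}$$
where the indicator and the product are componentwise. Rule (4) needs $O(K)$ time per step and $O(K)$ memory, and has no new tuning parameter.

Our benchmark is the batch solution $\hat\beta_t$, which solves (1) with $A,b,C$ replaced by their averages over $t$ transitions.

## 4. Convergence Analysis

We assume throughout:

- **(A1)** The transitions are i.i.d. and bounded.
- **(A2)** $A$ is invertible, and $C\succeq\mu I$ with $\mu>0$.
- **(A3)** The steps are deterministic and nonincreasing, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

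Sections 4.2 and 4.3 also assume that the problem is *nondegenerate*:

- **(A4)** $J\neq\emptyset$, $\Gamma\ne0$, and $|s_j^*|<1$ for all $j\notin J$.

The letter $L$ denotes a deterministic constant that may change from line to line. An omitted time index is $t$.

### 4.1. Sufficiency

Define
$$F_t=\frac{|\beta_t|^2+|\beta^*|^2}{2\alpha_t}-\langle w_t,\beta^*\rangle,\qquad H_t=\eta_tF_t+\tfrac12|y_t|^2,\qquad D_t=\rho\big(|\beta_t|_1-\langle s^*,\beta_t\rangle\big).$$
Note that $0\le D\le L|x|$. Writing $z=\beta/\alpha+\rho ts$ with $s\in\partial|\beta|_1$ gives
$$F=\sum_jF_j,\qquad F_j=\frac{x_j^2}{2\alpha}+\rho t\big(|\beta_j^*|-s_j\beta_j^*\big)\ge\frac{x_j^2}{2\alpha}.$$
Since $\eta=\Omega\sqrt\theta$, it follows that
$$\theta|x|^2+|y|^2\le2H,\qquad|\Delta w|+|\xi_{t+1}|\le L\sqrt{1+H},\qquad|\Delta y|+\eta|\zeta_{t+1}|\le L\Omega\sqrt{1+H}.\tag{5}$$

**Proposition 4.1.** *There is a martingale difference $m_{t+1}$ with $|m_{t+1}|\le L\Omega\sqrt{H(1+H)}$ such that*
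$$H_{t+1}\le H':=\eta_tF_{t+1}+\tfrac12|y_{t+1}|^2\le H-\eta(\mu|y|^2+D)+m_{t+1}+L\Omega^2(1+H).$$

*Proof.* The map $(z,\lambda)\mapsto\frac12|\mathcal S_\lambda z|^2$ has the Lipschitz gradient $(\mathcal S_\lambda z,-|\mathcal S_\lambda z|_1)$. Expand it from $(z_t,\rho t)$, and use $\alpha_{t+1}\le\alpha_t$ and $\Delta(1/\alpha)\le L\alpha$. This gives
$$F_{t+1}\le F+\langle x,\Delta w\rangle-D+L\alpha(1+H).$$
Multiply by $\eta$ and add the expansion of $\frac12|y+\Delta y|^2$. The terms $\pm\eta\langle Ax,y\rangle$ cancel. The martingale term is $m_{t+1}=\eta(\langle x,\xi_{t+1}\rangle+\langle y,\zeta_{t+1}\rangle)$, and (5) bounds it. □

This inequality shows no contraction in the active weights. We obtain one from a cross term adapted to the flat part of the shrinkage operator.

**Lemma 4.1.** *There are $\mathcal F_t$-measurable vectors $g_t$ and matrices $E_t$ with $\|E_t\|\le1$ such that*

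*(a)* $|g|\le L(F+\sqrt{F/\alpha})$;

*(b)* $\langle g,x\rangle\ge F-L|x|D/\alpha-L$;

*(c)* $|\Delta g|\le L\sqrt{1+H}$ *and* $|\Delta g-E\Delta w|\le L\sqrt\alpha\,(1+H)$.

*Proof.* Work coordinatewise, assuming $s_j^*\ge0$ by symmetry. Put $r=\alpha^{-1/2}$ and $\psi_r(v)=\int_0^{v_+}\min(1,u/r)\,du$. Define
$$g_j=\begin{cases}w_j-\beta_j^*/\alpha,&j\in J,\\ \psi_r(w_j),&j\notin J,\ s_j^*=1,\\0,&\text{otherwise.}\end{cases}$$
Let $E$ be the Jacobian of $g$ in $w$. Then (c) follows because $0\le\psi_r'\le1$, $\psi_r'$ is $1/r$-Lipschitz, $|\partial_r\psi_r|\le1/2$, and $\Delta r+\Delta(1/\alpha)\le L\alpha$.

Let $j\in J$. As a function of $w_j$, $F_j$ is convex, has derivative $x_j$, and vanishes where $g_j=0$. Hence $g_jx_j\ge F_j$. Also $F_j=\alpha g_j^2/2$ if $w_j\ge0$, and $F_j\ge\beta_j^*|g_j|/2$ if $w_j<0$.

Let $j\notin J$, so that $F_j=x_j^2/(2\alpha)$. If $s_j^*=1$ and $w_j>0$, then $x_j=\alpha w_j$ and $(w_j-r/2)_+\le g_j\le w_j$. Hence $|g_j|\le\sqrt{2F_j/\alpha}$ and $g_jx_j\ge F_j-1/8$. In every other case $g_j=0$ and $|x_j|\le LD$, so $F_j\le L|x|D/\alpha$. Summing over $j$ gives (a) and (b). □

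**Lemma 4.2.** *For a sufficiently small $\kappa>0$, let*
$$\mathcal L_t=H_t+H_t^2+\theta_t|y_t|^2+\kappa\eta_t\langle g_t,A^{-1}y_t\rangle.$$
*Beyond a deterministic time, $\frac12(H+H^2)\le\mathcal L\le2(H+H^2)$ and*
$$\mathcal L_{t+1}\le\mathcal L-\tfrac\kappa2\eta H+n_{t+1}+L\Omega^2(1+H)^2.\tag{6}$$
*Here $n_{t+1}$ is a martingale difference, and $|n_{t+1}|\le L\Omega\sqrt H$ when $H\le1$.*

*Proof.* Lemma 4.1(a) gives $\eta|g|\le L\sqrt{H(1+H)}$. Together with $\theta_t\to0$, this proves the two-sided bound.

With the state and $\alpha$ fixed, the derivative of $\mathcal L$ in $\eta$ is at least
$$F(1+|y|^2)+|y|^2/\alpha-\kappa L\big(F+\sqrt{F/\alpha}\big)|y|,$$
which is nonnegative for small $\kappa$. We may therefore replace $\eta_{t+1}$ by $\eta_t$ in $\mathcal L_{t+1}$. This is why the steps need no regularity beyond monotonicity. We now bound the increments of the three parts of $\mathcal L$.

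Proposition 4.1 has the form $0\le H'\le H+d$ with $|d|\le L\Omega(1+H)$. So the increment of $H+H^2$ is at most
$$-\eta(1+2H)(\mu|y|^2+D)+(1+2H)m_{t+1}+L\Omega^2(1+H)^2.\tag{7}$$

The increment of $\theta|y|^2$ is at most $L\sqrt\theta\,\eta H+2\theta\eta\langle y,\zeta_{t+1}\rangle+L\Omega^2(1+H)$.

For the cross term, Lemma 4.1 and Young's inequality give
$$\begin{aligned}
\eta\langle\Delta g,A^{-1}y\rangle&\le L\eta|y|^2+\eta\langle E\xi_{t+1},A^{-1}y\rangle+L\Omega^2(1+H)^2,\\
\eta\langle\Delta g,A^{-1}\Delta y\rangle&\le L\Omega^2(1+H),\\
\eta\langle g,A^{-1}\Delta y\rangle&\le-\eta^2\langle g,x\rangle+L\eta^2|g||y|+\eta^2\langle g,A^{-1}\zeta_{t+1}\rangle\\
&\le-\tfrac34\eta H+L\eta(1+H)(|y|^2+D)+L\Omega^2+\eta^2\langle g,A^{-1}\zeta_{t+1}\rangle.
\end{aligned}$$
The last line uses $\eta F=H-|y|^2/2$ and $\theta|x|\le L(1+H)$.

None of these constants depends on $\kappa$. For small $\kappa$, the first term of (7) therefore absorbs the terms in $|y|^2$ and $D$. For large $t$ we have $L\sqrt\theta\le\kappa/4$. This proves (6), and (5) bounds the four martingale terms. □

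**Lemma 4.3.** *Suppose $t\eta_t\to\infty$. Then almost surely $H_t\le1$ for all large $t$. Moreover, there is $\lambda>0$ such that, for every large $n$, the process*
$$V_t=e^{\lambda\mathcal L_t/\alpha_t}\,\mathbf 1\{H_s\le1\text{ for }n\le s<t\},\qquad t\ge n,$$
*satisfies $\mathbb E[V_{t+1}\mid\mathcal F_t]\le(1-\eta_t)V_t+L\eta_t$. In particular, $\sup_t\mathbb EV_t<\infty$.*

*Proof.* Put $Y=\mathcal L/\alpha$. We have $\alpha_t/\alpha_{t+1}=1+o(\eta_t)$. When $H\le1$, (6) therefore gives
$$Y_{t+1}\le(1-\kappa\eta/9)Y+L\eta+n_{t+1}/\alpha_{t+1},\qquad|n_{t+1}|/\alpha_{t+1}\le L\sqrt{\eta Y}.$$
For small $\lambda$, Hoeffding's lemma yields $\mathbb E[e^{\lambda Y_{t+1}}\mid\mathcal F_t]\le e^{\lambda Y}e^{\eta(L-Y/L)}$. If $Y\ge L(L+2)$, the last factor is at most $1-\eta$. Otherwise $e^{\lambda Y}$ is bounded. This proves the inequality for $V$.

By optional stopping, for deterministic nondecreasing $b_t>0$ and $n\le u\le v\le\infty$,
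$$\mathbb P\big(V_t\ge b_t\text{ for some }t\in[u,v]\ \big|\ \mathcal F_u\big)\le\frac{V_u}{b_u}+L\sum_{u\le t<v}\frac{\eta_t}{b_t}.\tag{8}$$

Next, Proposition 4.1 makes $(1+H_t)/\prod_{s<t}(1+L\Omega_s^2)$ a nonnegative supermartingale. Since $\Omega_t^2=o(1/t)$, almost surely $H_t=O(t^{1/8})$, and so $\alpha_t(1+H_t)^2\to0$.

On the event $\liminf H_t>0$, the drift $d_t=-\frac\kappa2\eta H+L\Omega^2(1+H)^2$ in (6) is thus eventually below a negative multiple of $\eta_t$. The theorem of Robbins & Siegmund (1971) says that, for a nonnegative process with drift at most $d_t$, $\sum d_t^+<\infty$ implies $\sum d_t^-<\infty$ almost surely. As $\sum\eta_t=\infty$, we conclude that $\liminf H_t=0$ almost surely.

Finally, $H_n\le1/16$ implies $\mathcal L_n\le1/4$, while $H_t>1$ implies $\mathcal L_t\ge1$. Apply (8) with $b_t=e^{\lambda/\alpha_t}$. Given $H_n\le1/16$, the probability that $H$ later exceeds $1$ is at most
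$$e^{-3\lambda/(4\alpha_n)}+L\sum_{t\ge n}e^{-\lambda/\alpha_t},$$
which tends to zero. Use this at the first $n\ge n_0$ with $H_n\le1/16$, and let $n_0\to\infty$. □

**Theorem 4.1.** *Assume (A1)–(A3).*

*(a) If $t\eta_t\to\infty$, then $\beta_t-\beta^*=O_{\mathbb P}((t\eta_t)^{-1/2})$. Almost surely,*
$$|\beta_t-\beta^*|=O\Big(\sqrt{\tfrac{\log t}{t\eta_t}}\Big),\qquad|\omega_t-\omega^*|=O\big(t^{-1/4}\sqrt{\log t}\big),$$
*and eventually $\beta_{t,j}=0$ whenever $|s_j^*|<1$.*

*(b) If $(\star)$ holds, then $\beta_t\to\beta^*$ almost surely.*

*Proof.* The events $\mathcal G_n=\{H_t\le1\text{ for all }t\ge n\}$ increase to an event of probability one. On $\mathcal G_n$, (5) gives
$$V_t\ge\exp\big((t\eta_t|x_t|^2+\sqrt t\,|y_t|^2)/L\big).$$
Markov's inequality and Borel–Cantelli give the rates in (a). Since $y_t\to0$, the martingale strong law gives $z_t/t\to\rho s^*$. This proves the claim about zeros.

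Condition $(\star)$ implies $M_k\to\infty$, and hence $t\eta_t\to\infty$. Split $(2^{k-1},2^k]$ into the intervals on which $2^l\le\eta_t/\eta_{2^k}<2^{l+1}$, for $l\ge0$. On the $l$-th interval, $t\eta_t\ge2^{l-1}M_k$ and $\sum\eta_t\le2^lM_k$. By (8), for large $k$,
$$\mathbb P\Big(\mathcal G_n,\ \max_{2^{k-1}<t\le2^k}|x_t|>\delta\Big)\le L_n\sum_{l\ge0}(1+2^lM_k)e^{-\delta^22^lM_k/L}=O\big(e^{-\delta^2M_k/(2L)}\big).$$
This is summable for each $\delta>0$, which proves (b). □

### 4.2. Necessity

Assume (A4) from now on, and let $\mathcal E=\{\beta_t\to\beta^*\}$. Let $B$ consist of the columns of $A$ indexed by $J$, and put
$$R=(B^\top B)^{1/2},\qquad U=BR^{-1},\qquad B^+=R^{-1}U^\top,\qquad X_t=x_{t,J}.$$
The oscillation is described by the complex amplitude
$$Z_t=X_t-\mathrm i\,\theta_t^{-1/2}U^\top y_t+B^+Cy_t.$$

**Proposition 4.2.** *Almost surely on $\mathcal E$, we have $y_t\to0$ and, for large $t$, $\operatorname{sgn}\beta_t=\operatorname{sgn}\beta^*$ and*
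$$\Delta X=\alpha(B^\top y+\xi_{t+1,J})+e_t,\qquad\Delta y=\eta(-BX-Cy+\zeta_{t+1}),\tag{9}$$
*where $|e_t|\le|\beta_{t+1}|/(2t)$. Consequently,*
$$\begin{aligned}Z_{t+1}={}&(I+\mathrm i\Omega R)Z+\alpha\xi_{t+1,J}-\eta B^+C(BX+Cy)\\&+(\eta B^+C-\mathrm i\Omega U^\top)\zeta_{t+1}-\mathrm i\,\Delta(\theta^{-1/2})U^\top y_{t+1}+e_t.\end{aligned}\tag{10}$$

*Proof.* Stop when $|x_t|$ first exceeds a fixed level. Before stopping, $\mathbb E[|y_{t+1}|^2\mid\mathcal F_t]\le(1-\mu\eta)|y|^2+L\eta$ for large $t$. The stopped martingale $\sum\eta_t\zeta_{t+1}$ is therefore bounded in $L^2$. Letting the level grow shows that this series converges on $\mathcal E$.

On $\mathcal E$, the sequence $u_t=y_t+\sum_{s\ge t}\eta_s\zeta_{s+1}$ obeys $u_{t+1}=(I-\eta C)u_t+o(\eta)$. Thus $y_t\to0$ and $z_t/t\to\rho s^*$, which gives the signs.

Once the signs are correct, $\beta_{t,J}=\alpha_tw_{t,J}$. This yields (9) with $e_t=(1-\alpha_t/\alpha_{t+1})\beta_{t+1,J}$. Substitution, using $B^\top=RU^\top$ and $U^\top B=R$, yields (10). □

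Call $k$ *regular* if $M_{k+1}\ge M_k/2$ and $M_k\ge2^{-k/4-2}$.

**Lemma 4.4.** *If $\sum_ke^{-\epsilon M_k}=\infty$, then the sum over regular $k$ also diverges.*

*Proof.* By (A3), $M_{k+1}\le2M_k$ and $\sum M_k=\infty$.

Suppose $M_k\to\infty$. Each late run of irregular indices is then followed by a regular index $k$, and $M_{k-l}\ge2^lM_k$ along the run. The run contributes only $O(e^{-\epsilon M_k})$, and the claim follows.

Otherwise fix $\bar M>\liminf M_k$. It suffices to find infinitely many regular $k$ with $M_k\le\bar M$.

- If $M_k>\bar M$ infinitely often, take large $k$ with $M_k\le\bar M<M_{k+1}$.
- If $M_k<2^{-k/4}$ infinitely often, take large $k$ with $M_k<2^{-k/4}$ and $M_{k+1}\ge2^{-(k+1)/4}$. These exist because $\sum M_k=\infty$.
- In the remaining case $2^{-k/4}\le M_k\le\bar M$ eventually, so $M_k$ cannot halve at every late step. □

Since $\Gamma\ne0$, some unit eigenvector $v$ of $R$, with eigenvalue $\sigma$, has $v^\top\Gamma v>0$. Fix $\delta\in(0,1/2)$. For regular $k$, put $T=2^k$ and $\ell=\lceil\delta T/(1+M_k)\rceil$, and define
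$$\pi_t=\prod_{s=T}^t(1+\mathrm i\sigma\Omega_s)^{-1},\qquad\Xi_k=\sum_{t=T}^{T+\ell-1}\pi_t\alpha_tv^\top\xi_{t+1,J}.$$
Thus $\Xi_k$ is the component of the noise in resonance with the mode $v$. For large $k$ we have $\eta_T\ell\le1$, so $|\pi_t|\to1$ uniformly over the sum.

**Lemma 4.5.** *Almost surely on $\mathcal E$, $\limsup|\Xi_k|\le\delta|\beta^*|$ along regular $k$.*

*Proof.* On $[T,2T]$, both $\alpha_t$ and $\eta_t$ are within a factor $4$ of their values at $T$. The length $p=\lceil1/\Omega_T\rceil$ satisfies $\sqrt T\le p\le LT^{7/8}$ for large $k$.

The iterates are bounded on $\mathcal E$. Stopping, Azuma's inequality and Borel–Cantelli therefore show that the noise sums below, with $n$ terms and deterministic weights bounded by $a$, are uniformly $O(a\sqrt{n\log T})$.

Let $T\le t\le T+\ell$ and $j\le p$. The second equation in (9) gives
$$y_{t+j}-y_t=o(\eta_Tp)+O(\eta_T\sqrt{p\log T})=o(\sqrt{\theta_T}).$$
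The first equation then gives
$$o(1)=X_{t+p}-X_t=\Big(\sum_{s=t}^{t+p-1}\alpha_s\Big)\big(B^\top y_t+o(\sqrt{\theta_T})\big)+O\big(\alpha_T\sqrt{p\log T}+p/T\big).$$
The sum of the $\alpha_s$ has order $\theta_T^{-1/2}$, and the last term is $o(1)$. Hence $U^\top y_t=o(\sqrt{\theta_T})$ and $Z_t=o(1)$, uniformly on the window.

Multiply (10) by $\pi_tv^\top$ and sum over $T\le t<T+\ell$. The $Z$ terms telescope to $o(1)$, and the $\xi$ terms sum to $\Xi_k$. The remaining terms contribute as follows.

- The term in $BX+Cy$ gives $o(\eta_T\ell)=o(1)$.
- The term in $\zeta$ gives $O(\Omega_T\sqrt{\ell\log T})=O(\sqrt{\alpha_T\log T})$.
- The term in $\Delta(\theta^{-1/2})$ gives $o(1)$. Indeed, $\theta^{-1/2}$ is a product of two monotone sequences and has total variation $O(\theta_T^{-1/2})$ on the block.
- The term $e_t$ gives at most $(|\beta^*|+o(1))\ell/(2T)$. □

**Theorem 4.2.** *Under (A1)–(A4), $\mathbb P(\beta_t\to\beta^*)$ equals $1$ if $(\star)$ holds and $0$ otherwise.*

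*Proof.* The first case is Theorem 4.1. Suppose $\sum_ke^{-\epsilon M_k}=\infty$ for some $\epsilon>0$.

Choose a ball around $\omega^*$ on which $\operatorname{Var}(v^\top(\hat A_t^\top\omega)_J)\ge v^\top\Gamma v/2$. Define $\Xi_k'$ like $\Xi_k$, but replace $\omega_t$ by $\omega^*$ inside $\xi_{t+1}$ whenever $\omega_t$ lies outside this ball. On $\mathcal E$, eventually $\Xi'_k=\Xi_k$.

One of $\sum(\operatorname{Re}\pi_t)^2$ and $\sum(\operatorname{Im}\pi_t)^2$ is at least $\ell/4$. Let $Y_k$ be the corresponding part of $\Xi_k'$. It is a sum of $\ell$ martingale differences bounded by $L\alpha_T$. Their conditional variances have deterministic lower bounds with sum at least $\ell\alpha_T^2/L$.

Put $\tau=\delta/(1+M_k)$. Since $M_k=o(\sqrt T)$, we have $\ell\alpha_T^2\sim\tau/c^2$. A centered variable $u$ with $|u|\le1$ satisfies $\mathbb Ee^u\ge\exp(\mathbb Eu^2/4)$. Apply this and Hoeffding's lemma one step at a time. For $\lambda>0$ with $\lambda\alpha_T$ small, we obtain
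$$\mathbb E[e^{\lambda Y_k}\mid\mathcal F_T]\ge e^{\lambda^2\tau/L_0},\qquad\mathbb E[e^{2\lambda Y_k}\mid\mathcal F_T]\le e^{L_0\lambda^2\tau},$$
where $L_0$ does not depend on $\delta$. The Paley–Zygmund inequality gives
$$\mathbb P\big(Y_k\ge\lambda\tau/L_0-1/\lambda\ \big|\ \mathcal F_T\big)\ge\tfrac14e^{-L_0\lambda^2\tau}.$$

Take $\Lambda=L_0(|\beta^*|+2)$ and $\lambda=\Lambda(1+M_k)+1/\delta$, so that $\lambda\alpha_T\to0$. For large regular $k$,
$$\mathbb P\big(|\Xi'_k|\ge\delta(|\beta^*|+1)\ \big|\ \mathcal F_T\big)\ge\tfrac14\exp\big(-2L_0\Lambda^2\delta(1+M_k)-2L_0/\delta\big).$$
Choose $\delta$ with $2L_0\Lambda^2\delta\le\epsilon$. By Lemma 4.4, these bounds have an infinite sum. The events are $\mathcal F_{2T}$-measurable, so by Lévy's conditional Borel–Cantelli lemma infinitely many occur almost surely. Lemma 4.5 now forces $\mathbb P(\mathcal E)=0$. □

In particular, $(\star)$ holds if $t\eta_t/\log\log t\to\infty$, and fails if $t\eta_t=O(\log\log t)$.

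### 4.3. Limit Laws and Averaging

Let $\eta_t=\eta_1t^{-a}$ with $1/2<a<1$, and put $h_t=\alpha_t/\sqrt{\eta_t}$. We write $\tilde O$ for almost sure bounds up to a fixed power of $\log t$. By Theorem 4.1, (9) and (10) hold eventually, and
$$X_t=\tilde O(h_t),\qquad y_t=\tilde O(\sqrt{\theta_t}\,h_t),\qquad Z_t=\tilde O(h_t).$$

**Lemma 4.6.** *Let $\Phi_t$ be deterministic, with $\|\Phi_t\|\le1-\nu\eta_t$ for some $\nu>0$ and all large $t$. Suppose that eventually*
$$u_{t+1}=\Phi_tu_t+\eta_td_t+\sqrt{\eta_t}\,m_{t+1},$$
*where $m_{t+1}$ is a martingale difference bounded by an $\mathcal F_t$-measurable $\bar m_t$. If $|d_t|+\bar m_t=\tilde O(t^{-r})$, then $u_t=\tilde O(t^{-r})$. If $m=0$ and $d_t=o(t^{-r})$, then $u_t=o(t^{-r})$.*

*Proof.* Since $t\eta_t\to\infty$, induction gives $\sum_{s<t}\eta_ss^{-r}\prod_{s<j<t}\|\Phi_j\|=O(t^{-r})$ for every $r$. Any fixed initial segment contributes less than every power of $t$. These facts handle $d$.

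Set $m_{s+1}$ to zero when $\bar m_s>s^{-r}\log^ns$. For a large fixed $n$, this changes finitely many terms. The squared increment bounds in the unrolled martingale then sum to $O(t^{-2r}\log^{2n}t)$. Azuma's inequality and Borel–Cantelli finish the proof. □

Let $N=B^+CB=R^{-1}U^\top CUR$, and let $N_0$ be its block-diagonal part with respect to the eigenspaces of $R$. This is also the block-diagonal part of $U^\top CU$. So $N_0$ is symmetric, positive definite and commutes with $R$. Choose an orthonormal basis with $Rv_j=\sigma_jv_j$ and $N_0v_j=\nu_jv_j$. In this basis, define
$$\Sigma_{jk}=\frac{\Gamma_{jk}}{\nu_j+\nu_k}\,\mathbf 1\{\sigma_j=\sigma_k\}.$$
By (A4), $\Sigma\ne0$.

**Theorem 4.3.** *The vectors $c\sqrt{t\eta_t}\,(\beta_t-\beta^*)_J$ and $\alpha_t^{-1/2}U^\top(\omega_t-\omega^*)$ converge jointly in law to two independent $\mathcal N(0,\Sigma)$ vectors.*

*Proof.* The damping term in (10) is $-\frac\eta2N(Z+\bar Z)+O(\eta|y|)$, where $\bar Z$ is the complex conjugate. Solve
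$$\mathrm i(Q_1R-RQ_1)=\tfrac12(N-N_0),\qquad-\mathrm i(Q_2R+RQ_2)=\tfrac12N$$
entrywise in the basis $(v_j)$, and put $W=Z+\sqrt\theta\,(Q_1Z+Q_2\bar Z)$. Because $\Omega\sqrt\theta=\eta$, substitution in (10) cancels the terms in $(N-N_0)Z$ and $N\bar Z$. What remains is
$$W_{t+1}=\big(I+\mathrm i\Omega R-\tfrac\eta2N_0\big)W+\alpha\xi^*_{t+1,J}+\eta d_t+\sqrt\eta\,m_{t+1},$$
where, in the notation of Lemma 4.6,
$$|d_t|=O\big(|y|+\sqrt\theta\,|Z|+1/(t\eta)\big),\qquad\bar m_t=O\big(h|y|+\sqrt\theta\,h\big).$$
Both are $\tilde O(h(h+\sqrt\theta))$. The matrix in the recursion is normal, and its eigenvalues have squared moduli $1-\nu_j\eta+o(\eta)$. By Lemma 4.6, $W_t=W_t^0+o(h_t)$, where $W^0$ starts at zero and solves the recursion with $d=m=0$.

The moments $\mathbb E[W^0_j\bar W^0_k]$ and $\mathbb E[W^0_jW^0_k]$ satisfy
$$u_{t+1}=\big(1+\mathrm i\varpi\Omega-\tfrac12(\nu_j+\nu_k)\eta+o(\eta)\big)u_t+\eta h^2\Gamma_{jk},$$
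with $\varpi=\sigma_j-\sigma_k$ and $\varpi=\sigma_j+\sigma_k$ respectively. If $\varpi=0$, then $u_t/h_t^2\to2\Gamma_{jk}/(\nu_j+\nu_k)$. If $\varpi\ne0$, subtracting $\mathrm i\sqrt\theta\,h^2\Gamma_{jk}/\varpi$ from $u_t$ leaves a forcing term $o(\eta h^2)$, so $u_t=o(h_t^2)$.

The real and imaginary parts of $W_t^0/h_t$ are therefore asymptotically uncorrelated, each with covariance $\Sigma$. The vector $W_t^0$ is a sum of independent terms that are uniformly $O(\alpha_t)=o(h_t)$, so Lindeberg's theorem applies. The two vectors in the statement equal $\operatorname{Re}W^0_t/h_t$ and $-\operatorname{Im}W^0_t/h_t$ up to $o(1)$. □

Put $G=B^\top C^{-1}B$ and $\varepsilon_t=\xi^*_{t,J}+B^\top C^{-1}\zeta_t^*$. Let $\bar\varepsilon_t$ be the average of the i.i.d. vectors $\varepsilon_1,\dots,\varepsilon_t$.

**Theorem 4.4.** *(a) Almost surely,*
$$(\bar\beta_t-\beta^*)_J=G^{-1}\bar\varepsilon_t-\frac c{\sqrt t}G^{-1}\beta_J^*-\frac{B^+y_t}{t\eta_t}+o(t^{-1/2}).\tag{11}$$
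*If $a<3/4$, then $\sqrt t(\bar\beta_t-\beta^*)_J$ is asymptotically normal with nonzero mean $-cG^{-1}\beta^*_J$. If $a>3/4$, then*
$$t\eta_t\alpha_t^{-1/2}(\bar\beta_t-\beta^*)_J\Rightarrow\mathcal N(0,R^{-1}\Sigma R^{-1}),$$
*so the error has exact order $t^{a-5/4}$.*

*(b) For every $a\in(1/2,1)$, almost surely $\operatorname{sgn}\beta^\circ_t=\operatorname{sgn}\beta^*$ eventually, and $\beta_t^\circ-\hat\beta_t=o(t^{-1/2})$.*

*Proof.* We first control the part of $y_t$ that does not rotate. Let $P=I-UU^\top$ and $u_t=Py_t+\theta_tPC(B^+)^\top X_t$. By (9), $\eta B^\top y=\theta(\Delta X-e_t)-\eta\xi_{t+1,J}$. Since $PB=0$ and $(B^+)^\top B^\top=I-P$,
$$u_{t+1}=(I-\eta PCP)u_t+O(\eta\theta|X|+\theta/t)+\eta P\big(\zeta_{t+1}+C(B^+)^\top\xi_{t+1,J}\big).$$
As $\theta h=\sqrt\eta$, Lemma 4.6 on the range of $P$ gives $Py_t=\tilde O(\sqrt{\eta_t})$.

Next, sum the identities
$$B^\top y=\Delta w_J-\xi_{t+1,J},\qquad PCy=P\zeta_{t+1}-\Delta(Py)/\eta,$$
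using summation by parts in the second. Both sums are $\tilde O(\sqrt t)$. The map $y\mapsto(B^\top y,PCy)$ is injective, because $y^\top Cy=0$ on its kernel. Hence $\sum_{s\le t}y_s=\tilde O(\sqrt t)$. Two further summations by parts give
$$\sum_{s<t}\frac{\Delta y_s}{\eta_s}=\frac{y_t}{\eta_t}+\tilde O(t^{a-1/2})=\frac{BB^+y_t}{\eta_t}+o(\sqrt t).$$

Equations (3) and (9) imply
$$GX=\xi_{t+1,J}+B^\top C^{-1}\zeta_{t+1}-\Delta w_J-B^\top C^{-1}\Delta y/\eta.$$
Sum this identity. Replacing $\xi,\zeta$ by $\xi^*,\zeta^*$ costs $\tilde O(\sqrt t\,h_t)=o(\sqrt t)$, by the truncated Azuma bound used in Lemma 4.6. Also $w_{t,J}=c\sqrt t\,\beta^*_J+o(\sqrt t)$. This proves (11). The rest of (a) follows from Theorem 4.3 and the classical central limit theorem.

For (b), let $\chi_t=G^{-1}(\bar\varepsilon_t-c\beta_J^*/\sqrt t)$ and $k_t=R^{-2}X_t/(t\alpha_t)=o(t^{-1/2})$. By (9),
$$\Delta k_t=\frac{B^+y_t+R^{-2}\xi_{t+1,J}}t+O(t^{-3/2}),\qquad\Delta\chi_t=\frac{G^{-1}\varepsilon_{t+1}}{t+1}+\tilde O(t^{-3/2}).$$
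Now take $u_t=(\tilde\beta_t-\beta^*)_J-\chi_t+k_t$. By (4) and (11), the terms in $y_t$ cancel, and $u_{t+1}$ equals $(1-\eta)u_t+o(\eta t^{-1/2})$ plus a martingale difference of size $O(1/t)$. By Lemma 4.6, the latter contributes $\tilde O(1/(t\sqrt{\eta_t}))=o(t^{-1/2})$. Therefore
$$(\tilde\beta_t-\beta^*)_J=\chi_t+o(t^{-1/2}).$$

Kronecker's lemma and the law of the iterated logarithm give
$$\sum_{s\le t}\frac{\bar\varepsilon_s}{\sqrt s}=2\sum_{s\le t}\frac{\varepsilon_s}{\sqrt s}-2\sqrt t\,\bar\varepsilon_t+O(1)=o(\log t).$$
On the coordinates $J$, the sum in (4) is thus $-cG^{-1}\beta^*_J\log t+o(\log t)$. Eventually the indicator in (4) selects exactly $J$. So $\beta_t^\circ$ vanishes off $J$, and $(\beta_t^\circ-\beta^*)_J=G^{-1}\bar\varepsilon_t+o(t^{-1/2})$.

It remains to expand the batch solution. The linear system $B^\top\omega=\rho s^*_J$, $B\beta_J+C\omega=b$ is nonsingular. By (A4), its solution still gives the minimizer of (1) after a small perturbation of $(A,b,C)$. A Taylor expansion in the sample means shows that $\hat\beta_t$ eventually has support $J$, with $(\hat\beta_t-\beta^*)_J=G^{-1}\bar\varepsilon_t+\tilde O(1/t)$. □

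### 4.4. Related Work

Two-time-scale theory assumes that the fast recursion is stable when the slow variable is frozen (Borkar, 1997; Konda & Tsitsiklis, 2004; Dalal et al., 2020; Hu et al., 2024). In (2), freezing the slow variable $\omega$ leaves $z_t$ a random walk with drift, so these results do not apply. Other online sparse TD methods use proximal updates (Liu et al., 2012; Meyer et al., 2016). We know of no earlier necessary and sufficient step-size condition for these methods or for RDA-LMS.

For dual averaging with unbiased gradients, Lee & Wright (2012) and Duchi & Ruan (2021) study identification of the active set, and Chao & Cheng (2019) study bias. Davis et al. (2024) extend the theorem of Polyak & Juditsky (1992) to nonsmooth problems. They show that averaged forward-backward iterates match the batch solution, which is locally minimax optimal. Theorem 4.4 shows that plain averaging misses this benchmark for RDA-LMS, and that (4) attains it.

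Several of our tools have precedents. The quantity $F_t$ is a Fenchel coupling (Mertikopoulos & Zhou, 2019), and exponential drift bounds go back to Hajek (1982). Adding a cross term to an energy is the hypocoercivity method (Villani, 2009). Gadat et al. (2018) use it for the stochastic heavy ball. An & Lu (2025) use it, along with averaging over fast rotations, for deterministic quadratic games with a fixed step ratio. Lemmas 4.1 and 4.2 adapt it to a moving threshold, multiplicative noise and arbitrary monotone steps. The form of $(\star)$ recalls Prokhorov's criterion for the strong law.

The closest result to Theorem 4.3 is by Zhuang, Han & Yin (2026), on extragradient in unconstrained bilinear games. The block-diagonal covariance, and its computation from complex second moments, appear there. In their recursion the damping commutes with the rotation. Here it does not, and the linear regime must first be reached by a nonsmooth algorithm.

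## 5. An Example

Take two states with a single feature equal to $1$ and $2$. Draw the current and next states independently and uniformly. Let every reward be $1$, and set $\gamma=2/3$ and $\rho=1/5$. Then $\hat A_t$ is uniform on $\{1/3,-1/3,8/3,4/3\}$, and
$$A=1,\quad b=\tfrac32,\quad C=\tfrac52,\quad\beta^*=1,\quad\omega^*=\tfrac15,\quad\Gamma=\tfrac{23}{450},\quad\Sigma=\tfrac{23}{2250}.$$
The problem is nondegenerate. The constant-scaling variant has equilibrium $2q/(2q+5)$. This is below $1/2$ throughout the range $q<5/2$ allowed by Lemma 4.1 of Qin et al.

For the actual algorithm, our theorems give the following.

| $\eta_t$ for large $t$ | $\mathbb P(\beta_t\to1)$ | Error of $\beta_t$ in probability |
|---|---|---|
| $(\log\log t)/t$ | $0$ | $O((\log\log t)^{-1/2})$ |
| $(\log t)/t$ | $1$ | $O((\log t)^{-1/2})$ |
| $t^{-0.9}$ | $1$ | exact order $t^{-0.05}$ |

The first row satisfies all the step-size conditions of Qin et al. It also satisfies their boundedness assumption, since $\omega_t$ and the averaged gradient converge almost surely by Theorem 4.1. The weights nevertheless fail to converge to $\beta^*$ on almost every run. In the last row, averaging improves the error to order $t^{-0.35}$, and rule (4) improves it to $O_{\mathbb P}(t^{-1/2})$.

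## 6. Conclusion

The square-root scaling of dual averaging makes the weights of RDA-LMS its fast variable. For nonincreasing Robbins–Monro steps and nondegenerate problems, almost sure convergence is equivalent to $(\star)$. For polynomial steps the last iterate converges slowly, but a linear-cost output rule recovers the exact support and the first-order accuracy of the batch solution. These results are asymptotic, with a fixed number of features and i.i.d. transitions. Markovian sampling, nonmonotone steps and necessity at degenerate solutions are not covered.

## References

An, J. and Lu, J. Convergence of two-timescale gradient descent ascent dynamics: finite-dimensional and mean-field perspectives. arXiv:2501.17122, 2025.

Borkar, V. S. Stochastic approximation with two time scales. *Systems & Control Letters*, 29, 1997.

Chao, S.-K. and Cheng, G. A generalization of regularized dual averaging and its dynamics. arXiv:1909.10072, 2019.

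Dalal, G., Szörényi, B., and Thoppe, G. A tale of two-timescale reinforcement learning with the tightest finite-time bound. *AAAI*, 2020.

Davis, D., Drusvyatskiy, D., and Jiang, L. Asymptotic normality and optimality in nonsmooth stochastic approximation. *Annals of Statistics*, 52, 2024.

Duchi, J. and Ruan, F. Asymptotic optimality in stochastic optimization. *Annals of Statistics*, 49, 2021.

Gadat, S., Panloup, F., and Saadane, S. Stochastic heavy ball. *Electronic Journal of Statistics*, 12, 2018.

Geist, M. and Scherrer, B. $l_1$-penalized projected Bellman residual. *Recent Advances in Reinforcement Learning*, 2012.

Hajek, B. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14, 1982.

Hu, J., Doshi, V., and Eun, D. Y. Central limit theorem for two-timescale stochastic approximation with Markovian noise: theory and applications. arXiv:2401.09339, 2024.

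Konda, V. R. and Tsitsiklis, J. N. Convergence rate of linear two-time-scale stochastic approximation. *Annals of Applied Probability*, 14, 2004.

Lee, S. and Wright, S. J. Manifold identification in dual averaging for regularized stochastic online learning. *JMLR*, 13, 2012.

Liu, B., Mahadevan, S., and Liu, J. Regularized off-policy TD-learning. *NIPS*, 2012.

Mertikopoulos, P. and Zhou, Z. Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming*, 173, 2019.

Meyer, D., Shen, H., and Diepold, K. $l_1$ regularized gradient temporal-difference learning. arXiv:1610.01476, 2016.

Polyak, B. T. and Juditsky, A. B. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30, 1992.

Qin, Z., Li, W., and Janoos, F. Sparse reinforcement learning via convex optimization. *ICML*, 2014.

Robbins, H. and Siegmund, D. A convergence theorem for non negative almost supermartingales and some applications. *Optimizing Methods in Statistics*, 1971.

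Sutton, R. S., Maei, H. R., Precup, D., Bhatnagar, S., Silver, D., Szepesvári, C., and Wiewiora, E. Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*, 2009.

Villani, C. Hypocoercivity. *Memoirs of the AMS*, 202, 2009.

Xiao, L. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 11, 2010.

Zhuang, X., Han, Y., and Yin, J. Last-iterate central limit theorems for stochastic extragradient with variable stepsize scaling in bilinear saddle-point optimization. arXiv:2612.18494, 2026.
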